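# Limits of log-sum minimization in compressed sensing with arbitrary measurement matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-sum penalty serves in compressed sensing as a surrogate for the number of nonzero components. For noiseless measurements of Bernoulli–Gaussian signals of density $\rho$, a recent replica analysis gives a local-stability threshold within $O(\varepsilon\log(1/\varepsilon))$ of the information-theoretic limit, where $\varepsilon$ is the smoothing parameter. We prove that no measurement matrix gives the global minimizer a comparable threshold. At each fixed density, the best measurement rate over all matrices is $\rho+\Theta(1/\log(1/\varepsilon))$ as $\varepsilon\to0$. In the dense limit $\rho\to1$ with $\varepsilon=(1-\rho)^\nu$, the largest fraction of measurements that can be saved is $(1-\rho)^{(5-\nu)/3+o(1)}$ for $1<\nu<2$, and $(1-1/\nu+o(1))(1-\rho)$ for $\nu>2$. Gaussian matrices with power-law column norms attain both values, whereas i.i.d. Gaussian matrices save at most $(1-\rho)^{3/2-o(1)}$. The results concern global minimization at fixed smoothing and make no claim about efficient algorithms.

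## I. Introduction

Compressed sensing reconstructs a signal with $N$ components from $\alpha N<N$ linear measurements by using the fact that some components vanish. If a fraction $\rho$ of the components are nonzero and continuously distributed, the information-theoretic (IT) threshold is $\alpha=\rho$ [1]. Whether a given reconstruction method reaches this threshold depends on the measurement matrix. Bayesian message passing, for example, falls short of it for i.i.d. Gaussian matrices but attains it for spatially coupled ones [2, 3].

The log-sum penalty $\sum_i\log(|x_i|+\varepsilon)$ underlies reweighted $\ell_1$ minimization [4]. Sufficient conditions for its success have been obtained from restricted isometry constants [5] and from sparse eigenvalues [6]. The latter analysis uses a number of Gaussian measurements proportional to the sparsity, with a smoothing parameter that is exponentially small in the sparsity. For the related $\ell_p$ penalties, Refs. [7, 8] bound the thresholds of Gaussian matrices. The closest converse for arbitrary matrices is that of Foucart, Pajor, Rauhut, and Ullrich [9]. It concerns $\ell_p$ recovery of *all* sparse vectors and does not constrain the recovery of a typical one.

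The typical performance of the log-sum penalty was studied by Morita, Ricci-Tersenghi, and Ohzeki [10], with a noisy extension in Ref. [11]. For i.i.d. Gaussian matrices, their replica calculation gives a rate $\alpha_c$ above which exact recovery is locally stable. This rate approaches $\rho$ almost linearly in $\varepsilon$. Local stability is only a necessary condition, however. It leaves open how small $\varepsilon$ must be for the signal to minimize the penalty, and how much a better matrix can help.

We address both questions. First, we show that the gap to the IT threshold is at least of order $1/\log(1/\varepsilon)$ for every matrix, and that Gaussian matrices attain this order. To our knowledge, no typical-case converse beyond $\alpha\ge\rho$ was known for this penalty and arbitrary matrices. Second, in the limit $\rho\to1$ we construct matrices that match the converse. The match includes the leading constant when $\varepsilon$ is polynomially smaller than $(1-\rho)^2$.

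The converses use the Lewis weights [12, 13] of the null space. The construction uses unequal column norms, an idea that has appeared in reweighted $\ell_1$ recovery [14] and in power allocation for sparse superposition codes [15].

Section II formulates the problem and states the results. Section III proves the converses, and Sec. IV analyzes the construction. Section V compares the resulting phase diagram with the replica threshold, and Sec. VI discusses limitations. Longer calculations appear in the appendices.

## II. Problem setting and formulation

### A. Problem formulation

The signal $x\in\mathbb R^N$ has independent components with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, as in Ref. [10]. We say that a matrix $A$ *recovers* $x$ if $x$ is the unique solution of
$$
\min_{x'}R_\varepsilon(x')\quad\text{subject to}\quad Ax'=Ax,\qquad R_\varepsilon(x')=\sum_{i=1}^N\log(|x'_i|+\varepsilon).\tag{1}
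$$
A rate $\alpha$ is *achievable* if some sequence of real matrices with at most $\alpha N$ rows recovers $x$ with probability tending to one. The matrices may be random and may depend on $\rho$ and $\varepsilon$, but they are independent of $x$. Let $\alpha^\star(\rho,\varepsilon)$ be the infimum of the achievable rates.

We write
$$
z=1-\rho,\qquad \ell=\log(1/z),\qquad L=\log(1/\varepsilon),\qquad \mathcal H(\rho)=\rho\log(1/\rho)+z\ell,
$$
and assume $\varepsilon\le1/2$. The limit $N\to\infty$ is always taken first, and integer parts of multiples of $N$ are omitted. The letters $c,C$ denote positive constants that may change between lines, and $\xi,\xi'$ denote independent standard normal variables.

### B. Main results

**Theorem II.1 (any density).** *There are absolute constants $c,C$ such that, for each $\rho\in(0,1)$ and all sufficiently small $\varepsilon$ depending on $\rho$,*
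$$
c\,\frac{z\ell}{L}\le\alpha^\star(\rho,\varepsilon)-\rho\le C\,\frac{\mathcal H(\rho)}{L}.\tag{2}
$$
*For such $\varepsilon$, i.i.d. Gaussian matrices achieve the rate $\rho+C\rho\log(e/\rho)/L$.*

**Theorem II.2 (dense limit).**

*(a) For every $\delta\in(0,1)$ there is $z_0>0$ such that, whenever $z\le z_0$ and $\varepsilon\le z^{2+\delta}$,*
$$
(1-\delta)\frac{z\ell}{L}\le\alpha^\star(\rho,\varepsilon)-\rho\le(1+\delta)\frac{z\ell}{L}.\tag{3}
$$

*(b) If $\varepsilon=z^\nu$ with fixed $\nu\in(1,2)$, then $1-\alpha^\star=z^{(5-\nu)/3+o(1)}$ as $z\to0$.*

*(c) If $\varepsilon=z^\nu$ with fixed $\nu>1$ and $z$ is sufficiently small, then i.i.d. Gaussian matrices fail with high probability whenever $1-\alpha\ge C(zL)^{3/2}$.*

In each converse, we show that the recovery probability tends to zero.

### C. Energy gap and change of smoothing

For a subspace $W\subset\ker A$ of dimension $D=dN$, define
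$$
\Psi_\varepsilon=R_\varepsilon(x)-\min_{h\in W}R_\varepsilon(x+h)\ge0 .
$$
Recovery requires $\Psi_\varepsilon=0$. A matrix with at most $\alpha N$ rows admits such a subspace for every $d\le1-\alpha$.

The function $\Psi_\varepsilon$ is $2/\varepsilon$-Lipschitz in each $x_i$, so the Efron–Stein inequality gives $\operatorname{Var}\Psi_\varepsilon\le4N/\varepsilon^2$. Hence, for every fixed $W$ and $a>0$,
$$
\mathbb E\Psi_\varepsilon\ge aN\quad\Longrightarrow\quad\mathbb P(\Psi_\varepsilon=0)\le\frac{4}{a^2\varepsilon^2N}.\tag{4}
$$
A converse therefore only needs a competitor that lowers the penalty extensively on average. Random matrices are handled by conditioning on $A$.

We use four scalar estimates, derived in Appendix A. Let $Y$ have a density bounded by one, let $U_r$ be uniform on $[-r,r]$, and put $\bar s=\min(s,1)$. For $0<\eta\le1/2$, $n\in\mathbb R$, $s\ge0$, and $0<\beta\le1/4$,
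$$
\mathbb E\log(1+\eta/|Y|)\le C\eta\log(1/\eta),\tag{5}
$$
$$
\mathbb E\log|\xi+n|\le\mathbb E\log|\xi|+n^2/2,\tag{6}
$$
$$
0\le\mathbb E\log|n+U_r|-(\log r-1)\le n^2/r^2,\tag{7}
$$
$$
\mathbb E\left(\frac{|\xi|+\varepsilon}{|\xi+s\xi'|+\varepsilon}\right)^{\beta}\le\exp\left(C\beta^2\bar s-c\beta\bar s^2\right).\tag{8}
$$

The first part of the next lemma is standard for concave penalties [16]. The second part transfers a converse from one smoothing parameter to all smaller ones.

**Lemma II.3.** *Every minimizer of $R_\varepsilon$ on $x+W$ has at least $D$ zero components. Moreover, for $\varepsilon\le\eta\le1/2$,*
$$
\mathbb E\Psi_\varepsilon\ge\mathbb E\Psi_\eta-(zN-D)\log(\eta/\varepsilon)-CN\eta\log(1/\eta).\tag{9}
$$

*Proof.* Minimizers exist by coercivity. If a point has fewer than $D$ zeros, some nonzero $h\in W$ vanishes on all of them. The penalty is strictly concave along $h$ near that point, so the point is not a minimizer.

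Evaluating $R_\varepsilon$ at a minimizer of $R_\eta$ now gives $\min R_\varepsilon\le\min R_\eta-D\log(\eta/\varepsilon)$. By Eq. (5),
$$
\mathbb E[R_\eta(x)-R_\varepsilon(x)]\le zN\log(\eta/\varepsilon)+CN\eta\log(1/\eta).
$$
These two inequalities yield Eq. (9). ∎

## III. Lower bounds for arbitrary matrices

### A. Lewis weights and two competitors

We use Lewis's theorem in the following form [12, 13]. For each $p\in[1,2]$ and each $D$-dimensional subspace $W\subset\mathbb R^N$, there is an orthogonal projection $P$ of rank $D$ such that
$$
W=\Lambda\operatorname{range}(P),\qquad\Lambda=\operatorname{diag}\big(w_i^{1/p-1/2}\big),\qquad w_i=P_{ii}.
$$
For $p=2$, $\Lambda$ is the identity. The weights satisfy $0\le w_i\le1$, $\sum_iw_i=D$, and $\sum_jP_{ij}^2=w_i$.

Concentrated weights make the signal locally unstable.

**Lemma III.1.** *Let $z\le1/2$, $p=1$, and $\bar w=D^{-1}\sum_iw_i^2$. There is an absolute constant $C_1$ such that $\bar w\ge C_1z^2/\varepsilon$ implies $\mathbb E\Psi_\varepsilon\ge aN$, where $a>0$ depends only on $z,d,\varepsilon$.*

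Spread weights admit a different competitor. It moves many small components slightly toward the origin, where the logarithm is steep.

**Lemma III.2.** *Let $0<\eta\le z\le1/2$, $p\in[1,2]$, $\tau>0$, and $t_i=\tau w_i^{1/p}$. If $0<w_i\le t_i\le1$ for all $i$ in a set $I$, then*
$$
\mathbb E\Psi_\eta\ge\frac1{50}\sum_{i\in I}\sqrt{w_it_i}-\sum_{i=1}^Nt_i^2-CzN\log(1/\eta).\tag{10}
$$

Both lemmas are proved in Appendix B.

### B. Intermediate smoothing

*Proof of the converse in Theorem II.2(b).* Take $d=C_2Lz^{5/3}\varepsilon^{-1/3}=z^{(5-\nu)/3+o(1)}$ and $p=1$. By Lemma III.1 and Eq. (4), we may assume $\bar w<C_1z^2/\varepsilon$. This upper bound tends to zero with $z$.

Set $I=\{i:0<w_i\le2\bar w\}$ and $\tau=c_1\bar w^{-2/3}$, where $c_1$ is a small absolute constant. Markov's inequality gives $\sum_{i\in I}w_i\ge D/2$. For small $z$ we have $w_i\le t_i\le1$ on $I$. Equation (10) with $\eta=\varepsilon$ then gives
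$$
\mathbb E\Psi_\varepsilon\ge\left(\frac{\sqrt{c_1}}{100}-c_1^2\right)D\bar w^{-1/3}-CzNL\ge zNL
$$
if $C_2$ is large. Thus every matrix with $1-\alpha\ge d$ fails with high probability. ∎

*Proof of Theorem II.2(c).* Take $d=C_3(zL)^{3/2}$, and let $W$ be a uniformly random $D$-dimensional subspace of the kernel. It is uniformly distributed among the $D$-dimensional subspaces of $\mathbb R^N$. For $p=2$, each $w_i$ has a beta distribution with parameters $D/2$ and $(N-D)/2$. All weights therefore lie in $[d/2,2d]$ with high probability.

For small $z$, Eq. (10) applies with $I=\{1,\dots,N\}$ and $\tau=c_1d^{-1/6}$. It gives $\mathbb E\Psi_\varepsilon\ge cNd^{2/3}-CzNL$, which is at least $zNL$ for large $C_3$. ∎

### C. Small smoothing

The following proposition contains the lower bound in Eq. (3).

**Proposition III.3.** *For each $\delta\in(0,1)$ there is $z_0>0$ with the following property. If $z\le z_0$, $\varepsilon\le z^2$, and $\alpha\le\rho+(1-\delta)z\ell/L$, then the recovery probability tends to zero uniformly in the matrix.*

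*Proof.* Take $d=z-(1-\delta)z\ell/L$, so that $z/2\le d\le z$. Let $1/p=1-\delta/2$ and $\eta=z^2$. We claim that
$$
\mathbb E\Psi_\eta\ge2D\ell-(2-1/p)zN\ell-O_\delta(zN\log\ell).\tag{11}
$$
Given the claim, Eq. (9) yields
$$
\mathbb E\Psi_\varepsilon\ge\frac{zN\ell}{p}-(zN-D)L-O_\delta(zN\log\ell)=\frac\delta2zN\ell-O_\delta(zN\log\ell),
$$
and Eq. (4) finishes the proof.

To prove Eq. (11), define
$$
a_1=\ell^{-6p/(p-1)},\qquad a_2=a_1^{5p/(2-p)},\qquad H_k=\{i:w_i\ge a_k\}.
$$
Then $H_1\subset H_2$ and $|H_k|\le D/a_k$.

*Case 1: $\sum_{i\notin H_1}w_i\ge D/\ell$.* Apply Eq. (10) with $\tau=1$ and $I=\{i:0<w_i<a_1\}$. On $I$ we have $\sqrt{w_it_i}\ge\ell^3w_i$, and $\sum_it_i^2\le D$. Hence $\mathbb E\Psi_\eta\ge D\ell^2/50-D-CzN\ell$, which implies Eq. (11) for small $z$.

*Case 2: $\sum_{i\notin H_1}w_i<D/\ell$.* We construct a competitor with almost $D$ new zeros by rounding to a vertex, in the spirit of Beck and Fiala [17].

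The quadratic form $\sum_{i\notin H_1}u_i^2$ has trace less than $D/\ell$ on $\operatorname{range}(P)$. It is therefore at most $\|u\|^2/2$ on a subspace $V$ of dimension at least $D-2D/\ell$. For $u\in V$ and $h=\Lambda u$,
$$
\|u\|^2\le2a_1^{-1}\sum_{i\in H_1}h_i^2.\tag{12}
$$

Condition on $(x_i)_{i\in H_2}$ and put $B=\ell/a_1$. Consider the vectors $h\in\Lambda V$ for which
$$
x_i+h_i=\mu_ix_i\ \text{ with }\ \mu_i\ge0\quad(i\in H_2),\qquad\mu_i\le B\quad(i\in H_1).
$$
They form a polyhedron that contains the origin and is bounded by Eq. (12). We can thus choose a random vertex $h$ with conditional mean zero, independently of the components outside $H_2$. Each $\mu_i$ with $x_i\ne0$ has conditional mean one.

At a vertex, at least $\dim V$ indices carry an active constraint. The expected number of indices in $H_2$ with $x_i=0$ is $z|H_2|\le D/\ell$. By Markov's inequality, the expected number in $H_1$ with $x_i\ne0$ and $\mu_i=B$ is at most $|H_1|/B\le D/\ell$. On average, at least $D-4D/\ell$ indices in $H_2$ therefore satisfy $x_i\ne0$ and $\mu_i=0$.

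Put $b=a_2^2\ge\eta$. For $i\in H_2$ with $x_i\ne0$,
$$
\log(|x_i+h_i|+\eta)\le\log(\mu_i|x_i|+b)-\mathbf 1\{\mu_i=0\}\log(b/\eta).
$$
By Jensen's inequality and Eq. (5), the expected change of $R_\eta$ on $H_2$ is at most
$$
C|H_2|b\log(1/b)-(D-4D/\ell)\log(b/\eta)\le-2D\ell+O_\delta(D\log\ell).\tag{13}
$$

It remains to bound the change outside $H_2$. Since $|h_i|\le B|x_i|$ on $H_1$, Eq. (12) gives $\mathbb E\|u\|^2\le2\ell^2a_1^{-4}D\le a_1^{-5}D$. Consequently,
$$
\sum_{i\notin H_2}\mathbb Eh_i^2\le a_2^{2/p-1}\mathbb E\|u\|^2\le D,\qquad
\mathbb E\|h\|_1\le\Big(\sum_iw_i^{2/p-1}\Big)^{1/2}\mathbb E\|u\|\le a_1^{-5/2}Nd^{1/p}.
$$
For $i\notin H_2$, the component $x_i$ is independent of $h$. By Eqs. (5) and (6), its expected contribution is at most
$$
z\,\mathbb E\log(1+|h_i|/\eta)+\tfrac12\mathbb Eh_i^2+C\eta\log(1/\eta).
$$
Summing and applying Jensen's inequality gives at most
$$
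zN\log\big(1+a_1^{-5/2}z^{1/p-2}\big)+CzN=(2-1/p)zN\ell+O_\delta(zN\log\ell).
$$
Together with Eq. (13), this proves Eq. (11). ∎

### D. Arbitrary density

*Proof of the lower bound in Theorem II.1.* Let $z_*$ be the constant of Proposition III.3 for $\delta=1/2$. That proposition covers $z\le z_*$.

If $z>z_*$, discard zero components of $x$ independently, with the probability chosen so that a retained component is zero with probability $z_*$. The retained set $J$ satisfies $|J|/N\to\rho/(1-z_*)$. Given $J$, the vector $x_J$ is Bernoulli–Gaussian with density $1-z_*$. If $A$ recovers $x$, then the column submatrix $A_J$ recovers $x_J$.

For $\varepsilon\le z_*^2$, Proposition III.3 therefore excludes every rate
$$
\alpha<\rho\left(1+\frac{z_*\log(1/z_*)}{2L}\right).
$$
Since $z\ell\le\rho$, the lower bound follows. ∎

## IV. Gaussian matrices with power-law column scaling

### A. Construction

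Case 1 above suggests that a good null space should have concentrated Lewis weights, and Lemma III.1 limits how concentrated they can be. Given $\theta\in(0,1]$ and $\kappa\in(1,2]$, we set
$$
A=\widetilde A\operatorname{diag}(1/\omega_i),\qquad\omega_i=\min\{1,(\theta N/i)^\kappa\},\tag{14}
$$
where $\widetilde A$ is an $\alpha N\times N$ i.i.d. Gaussian matrix. The choice $\theta=1$ gives the ensemble of Ref. [10]. Constants in this section may depend on $\kappa$. We have $\omega_i\ge\theta^\kappa$ and $\sum_i\omega_i\le C\theta N$.

Let $d=1-\alpha\in(0,z)$, $D=dN$, and $\gamma=1-d/z$. By rotational invariance, $\ker A$ is distributed as the set of vectors
$$
h_i=\omega_i\langle g_i,u\rangle,\qquad u\in\mathbb R^D,
$$
where the $g_i$ are the rows of an $N\times D$ standard Gaussian matrix $G$. Write $\Delta(u)=R_\varepsilon(x+h)-R_\varepsilon(x)$. Let $T$ be the support of $x$ and $Z$ its complement.

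The first estimate handles short null vectors.

**Lemma IV.1.** *With high probability, every $u$ satisfies, with $t=\|u\|$,*
$$
\frac{\Delta(u)}N\ge c\gamma z\log\left(1+\frac{c\gamma^2\theta^\kappa t}{\varepsilon}\right)-Ct\left(\theta L^2+\sqrt{d\theta/\varepsilon}\right).\tag{15}
$$

For long null vectors, Lemma II.3 lets us restrict attention to finitely many candidates. For a set $Q$ of $D$ indices, let $u_Q$ be the almost surely unique solution of $x_i+h_i=0$ for $i\in Q$. There are at most $e^{\mathcal E}$ such sets, where $\mathcal E=D\log(e/d)\le N$.

Call $Q$ *regular* if the row submatrix $G_Q$ satisfies $\|G_Q\|^2\le16\mathcal E$. The standard bound $\mathbb P(\|G_Q\|>2\sqrt D+y)\le e^{-y^2/2}$ shows that all sets are regular with high probability. For a regular set,
$$
\sum_{i\in Q}(x_i/\omega_i)^2\le16\,\mathcal E\,\|u_Q\|^2.\tag{16}
$$
Let $\mathcal F_Q$ be generated by $Z$ and $(x_i,g_i)_{i\in Q}$. Regularity and $u_Q$ are $\mathcal F_Q$-measurable.

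**Lemma IV.2.** *There is $\beta_0=\beta_0(\kappa)>0$ such that the following holds for $0<\beta\le\beta_0$. If $Q$ is regular, $t=\|u_Q\|\ge\varepsilon$, and $q=|Q\cap T|$, then*
$$
\mathbb P\big(\Delta(u_Q)\le0\mid\mathcal F_Q\big)\le e^{\beta\mathcal B+\Sigma},\tag{17}
$$
*where*
$$
\mathcal B=q\kappa\log\frac1\theta+q\log\frac{15\mathcal E}{q}-(|Z|-D)\log\frac{\theta^\kappa t}{3\varepsilon}.
$$
*The quantity $\Sigma$ satisfies both $\Sigma\le C|T|$ and*
$$
\Sigma\le\frac{\beta|Z|}2+C\beta^3\theta N-c\beta N\min(1,\theta t^{1/\kappa})\,\mathbf 1\{t\ge1\}.\tag{18}
$$

Both lemmas are proved in Appendix C.

### B. Recovery thresholds

Each proof below has two steps. We first choose $t_0\ge\varepsilon$ at which the right-hand side of Eq. (15) is positive. That expression is concave in $t$ and vanishes at zero, so $\Delta(u)>0$ for $0<\|u\|\le t_0$. We then sum Eq. (17) over the regular sets with $t\ge t_0$. If the sum tends to zero, Lemma II.3 implies recovery. In the second step we condition on $Z$ with $|Z|=(z+o(1))N$, so that $|Z|-D=(\gamma z+o(1))N$.

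*Proof of achievability in Theorem II.2(b).* Fix a small $\delta>0$, take $\kappa-1<\min(\delta/2,\nu-1)$, and set
$$
d=z^{(5-\nu)/3+\delta},\qquad\theta=z^{(2\nu-1)/3},\qquad t_0=9\varepsilon\theta^{-\kappa},\qquad\beta=z^{(2-\nu)/3+\delta/2}.
$$
As $z\to0$, we have $\gamma\to1$. At $t_0$, the first term in Eq. (15) is at least $cz$. The second is at most $C\theta^{1-\kappa}(\varepsilon L^2+z^{1+\delta/2})=o(z)$.

For $t\ge t_0$, we have $\mathcal B\le-|Z|+O(D\ell)$. Since $\beta^2\theta=z^{1+\delta}$, Eq. (18) gives $\beta\mathcal B+\Sigma\le-\beta zN/4$ for small $z$. Finally, $\beta zN=Dz^{-\delta/2}$ dominates $\mathcal E=O(D\ell)$, so the sum over $Q$ tends to zero. ∎

*Proof of the upper bound in Theorem II.2(a).* Take
$$
\theta=z,\qquad\kappa=1+\delta/4,\qquad\gamma=(1+\delta/3)\ell/L,\qquad t_0=\sqrt\varepsilon,\qquad\beta=\beta_0 .
$$
Constants here may depend on $\delta$, but not on $z$ or $\varepsilon$. Since $L\ge(2+\delta)\ell$, we have $\gamma\le1/2$ and $L/2-\kappa\ell\ge cL$. For small $z$, the first term of Eq. (15) at $t_0$ is at least $cz\ell$, and the second is at most $Cz$.

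For $t\ge t_0$, we use $\mathcal E\le2D\ell$ to obtain
$$
\mathcal B\le q\kappa\ell-(|Z|-D)(L-\kappa\ell+\log t)+O(zN\log\ell).\tag{19}
$$
By Eq. (16), at most $D'=32D/\ell$ indices of a regular set satisfy $|x_i|>t\ell\omega_i$.

We first show that $\mathcal B\le-czN\ell$ for all the sets that need to be considered.

- If $t\ge\ell^{-2}$, insert $q\le D=(1-\gamma)zN$ into Eq. (19). This gives $\mathcal B\le zN(\kappa\ell-\gamma L)+O(zN\log\ell)$, and $\kappa\ell-\gamma L=-\delta\ell/12$.
- If $t_0\le t<\ell^{-2}$, then $q\le D'+\#\{i\in T:|x_i|\le\omega_i/\ell\}$. With high probability, the right-hand side is at most $CzN/\ell$. We may thus restrict to sets with $q\le CzN/\ell$. For these, Eq. (19) gives $\mathcal B\le-\gamma zN(L/2-\kappa\ell)+O(zN\log\ell)\le-czN\ell$.

We now sum over $Q$. If $t\ge\ell^{2\kappa}$, Eq. (18) gives $\Sigma\le-czN\ell^2$, which dominates $\mathcal E$.

If $t<\ell^{2\kappa}$, then $\Sigma\le CzN$, and at least $D-D'$ elements of $Q$ belong to $S=\{i:|x_i|\le\ell^5\omega_i\}$. This condition is $\mathcal F_Q$-measurable. Given $Z$, membership in $S$ is independent across indices, and $\mathbb E|S|\le C\ell^5zN$. The expected number of sets satisfying the condition is therefore at most
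$$
\binom N{D'}\frac{(\mathbb E|S|)^{D-D'}}{(D-D')!}=e^{O(zN\log\ell)}.
$$
Each has conditional failure probability at most $e^{-czN\ell}$, so the sum tends to zero. The achieved rate is $\rho+\gamma z\le\rho+(1+\delta)z\ell/L$. ∎

*Proof of the upper bounds in Theorem II.1.* Put $r=\rho\log(e/\rho)$. Take $\theta=1$, $\kappa=2$, $\beta=\beta_0$, $\gamma z=C_0r/L$, and $t_0=\varepsilon^{3/4}$. As $\varepsilon\to0$, the first term of Eq. (15) at $t_0$ has a positive limit, and the second tends to zero.

For small $\varepsilon$ we have $\alpha\le2\rho$, so the number of sets $Q$ is $\binom N{\alpha N}\le e^{CrN}$. Since $q\le|T|$ and $\mathcal E\le N$, both $q\log(15\mathcal E/q)$ and $\Sigma$ are at most $CrN$. The last term of $\mathcal B$ is at most $-C_0rN/5$. A large absolute constant $C_0$ thus makes the sum tend to zero, which proves the statement about i.i.d. matrices.

Let $z_0$ be the constant in Theorem II.2(a) for $\delta=1/2$. If $z\ge z_0$, then $r\le C\mathcal H(\rho)$. If $z<z_0$, Eq. (3) applies, and $z\ell\le\mathcal H(\rho)$. This proves the upper bound in Eq. (2). ∎

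## V. Phase diagram

We compare these results with the local-stability threshold of Ref. [10]. With the substitution $\vartheta=(\varepsilon^2\hat\chi)^{-1/2}$, the self-consistent equation of that paper becomes
$$
\alpha=\rho+z\,\mathbb E(|\xi|-\vartheta)_+^2+\rho\,\vartheta^2\,\mathbb E\frac{\varepsilon^2}{(|\xi|+\varepsilon)^2}.
$$
Its stability boundary $\alpha_c$ is the minimum of the right-hand side over $\vartheta$. The two expectations are at most $e^{-\vartheta^2/2}$ and $\varepsilon$, respectively. Choosing $\vartheta^2=2L$ gives $\alpha_c-\rho\le\varepsilon(1+2L)$.

At a fixed density, local stability at rate $\rho+\delta$ therefore requires only polynomially small smoothing. By Theorem II.1, global recovery at that rate requires $\log(1/\varepsilon)$ to be at least of order $1/\delta$, whatever the matrix.

In the dense limit, the natural quantity is the saved fraction $1-\alpha$. It is also the rate of the real error-correcting code $\ker A$ [18] when all but a fraction $z$ of the symbols suffer Gaussian errors. The table lists its values for $\varepsilon=z^\nu$ and $z\to0$.

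| Saved fraction $1-\alpha$ | $1<\nu<2$ | $\nu>2$ |
|---|---|---|
| IT threshold | $z$ | $z$ |
| Replica local stability [10] | $(1-o(1))z$ | $(1-o(1))z$ |
| Global minimizer, best matrix | $z^{(5-\nu)/3+o(1)}$ | $(1-1/\nu+o(1))z$ |
| Global minimizer, i.i.d. Gaussian | at most $z^{3/2-o(1)}$ | at most $z^{3/2-o(1)}$ |

The limit of $(1-\alpha^\star)/z$ jumps from $0$ to $1/2$ as $\nu$ crosses $2$. The proofs explain this discontinuity. A matrix that saves a constant multiple of $z$ must have concentrated Lewis weights to withstand the competitor of Lemma III.2. By Lemma III.1, such weights make the signal locally unstable unless $\varepsilon\le z^{2-o(1)}$.

## VI. Discussion and Conclusion

Our results confirm that log-sum minimization approaches the IT threshold as $\varepsilon\to0$, as Ref. [10] suggested. The approach is only logarithmic, and neither spatial coupling nor any other matrix design changes this order. Matrix design does change the dependence on the density. For $\rho\to1$, the ensemble (14) is optimal in the exponent for $1<\nu<2$ and in the leading constant for $\nu>2$. In both ranges it improves on i.i.d. matrices by a power of $1-\rho$.

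The results have three main limitations. First, they concern the global minimizer of Eq. (1) for noiseless Bernoulli–Gaussian signals, and we give no efficient algorithm that attains the upper bounds. Second, the converses assume fixed smoothing. They do not bound the adaptive algorithm of Ref. [10], which drives $\varepsilon$ to zero along a successful trajectory. Third, the two sides of Eq. (2) differ by a factor of order $\log(1/\rho)$ as $\rho\to0$. We have not closed that gap, and the dense-limit results leave open the range $\nu\le1$ and the critical value $\nu=2$.

## Appendix A: Derivation of Eqs. (5)–(8)

The left-hand side of Eq. (5) is at most $\eta+2\int_0^1\log(1+\eta/y)\,dy$, which gives the bound.

For Eq. (6), note that $(\xi+n)^2$ is distributed as $\chi^2_{1+2J}$, where $J$ is Poisson with mean $n^2/2$. The claim follows from $\mathbb E\log\chi^2_{k+2}-\mathbb E\log\chi^2_k=2/k\le2$.

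For Eq. (7), scaling and symmetry reduce the problem to $r=1$ and $n\ge0$. Then
$$
1+\mathbb E\log|n+U_1|=\tfrac12\big[(1+n)\log(1+n)+(1-n)\log|1-n|\big].
$$
This function vanishes at zero and is increasing. For $n\le1$, it is at most $n^2$ because $\log(1\pm n)\le\pm n$. For $n\ge1$, Jensen's inequality bounds it by $1+\log n\le n^2$.

For Eq. (8), put $r=\sqrt{1+s^2}$ and $X=(\xi+s\xi')/r$. Define
$$
Y_1=\log\frac{r|X|+\varepsilon}{|X|+\varepsilon},\qquad Y_2=\log\frac{|X|+\varepsilon}{|\xi|+\varepsilon}.
$$
The left-hand side of Eq. (8) is at most $(\mathbb Ee^{-2\beta Y_1}\,\mathbb Ee^{-2\beta Y_2})^{1/2}$. We have $Y_1\ge0$ always, and $Y_1\ge\log((r+1)/2)\ge c\bar s^2$ when $|X|\ge1$. Hence $\mathbb Ee^{-2\beta Y_1}\le1-c\beta\bar s^2$.

The pair $(\xi,X)$ is exchangeable, so $Y_2$ and $\log|X/\xi|$ are symmetric. Since $|Y_2|\le\big|\log|X/\xi|\big|$,
$$
\mathbb Ee^{-2\beta Y_2}=\mathbb E\cosh(2\beta Y_2)\le\mathbb E|X/\xi|^{2\beta}.
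$$
The ratio $X/\xi$ is Cauchy with location $\cos\psi$ and scale $\sin\psi$, where $\psi=\arctan s$. The Poisson formula for $\operatorname{Re}(-i\zeta)^{2\beta}$ in the upper half-plane gives
$$
\mathbb E|X/\xi|^{2\beta}=\frac{\cos(\pi\beta-2\beta\psi)}{\cos(\pi\beta)}\le1+\tan(\pi\beta)\sin(2\beta\psi)\le1+C\beta^2\bar s .
$$
Combining the two estimates proves Eq. (8).

## Appendix B: Derivation of Lemmas III.1 and III.2

### 1. Local instability

Let $v_i=\varepsilon\operatorname{sign}(x_i)/(|x_i|+\varepsilon)$, with $v_i=0$ when $x_i=0$. These variables are independent and centered, with variance $\sigma^2\in[c\varepsilon,1]$. Put $f=\Lambda P\Lambda v\in W$. Then
$$
\mathbb E\langle v,f\rangle=\sigma^2\bar wD,\qquad\mathbb Ef_i^2=\sigma^2w_i\sum_jP_{ij}^2w_j\le1 .
$$
Conditioning on $x_i=0$ only removes the term $j=i$ from the last sum. By the Cauchy–Schwarz inequality,
$$
\sum_i\mathbb E\big[|f_i|\mathbf 1\{x_i=0\}\big]\le z\sigma\sum_i\sqrt{w_i}\Big(\sum_jP_{ij}^2w_j\Big)^{1/2}\le z\sigma\sqrt{\bar w}\,D .
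$$

Take $h=-sf$ with $0<s\le1$. Concavity of the logarithm gives
$$
\varepsilon\log\frac{|x_i+h_i|+\varepsilon}{|x_i|+\varepsilon}\le v_ih_i+|h_i|\mathbf 1\{x_i=0\}+2|h_i|\mathbf 1\{0<|x_i|\le|h_i|\}.
$$
The last event implies $0<|x_i|\le\sqrt s$ or $|f_i|\ge s^{-1/2}$, so its probability is at most $2\sqrt s$. The last term therefore has expectation at most $3s^{5/4}$.

Choose $C_1$ so that the hypothesis implies $\sigma\sqrt{\bar w}\ge2z$. Then
$$
\varepsilon\,\mathbb E\Psi_\varepsilon\ge s\big(\sigma^2\bar wD-z\sigma\sqrt{\bar w}D-3s^{1/4}N\big)\ge sN\big(2z^2d-3s^{1/4}\big).
$$
Taking $s=(z^2d/3)^4$ proves Lemma III.1. ∎

### 2. Compression of small components

The standard normal density exceeds $1/20$ on $[-2,2]$. Using auxiliary randomness, we can therefore mark the indices $i\in I$ independently as follows. Given $x_i\ne0$, the index is marked with probability $t_i/5$, and a marked component is uniform on $[-2t_i,2t_i]$. Zero components are never marked.

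Put $b_i=\frac14\sqrt{w_i/t_i}\le\frac14$ for $i\in I$. For a marked index, define
$$
m_i=-b_i\operatorname{sign}(x_i)\min(|x_i|,\,2t_i-|x_i|),
$$
and set $m_i=0$ otherwise. The $m_i$ are independent and centered, with $\mathbb Em_i^2\le w_it_i^2/16$.

Let $\zeta_i=m_i/w_i^{1/p+1/2}$ on $I$ and $\zeta_i=0$ elsewhere, so that $\mathbb E\zeta_i^2\le\tau^2/16$. The competitor is $h=\Lambda P\zeta\in W$. Its components are
$$
h_i=m_i+n_i,\qquad n_i=w_i^{1/p-1/2}\sum_{j\ne i}P_{ij}\zeta_j .
$$
Here $n_i$ is independent of $(x_i,m_i)$ and satisfies $\mathbb En_i^2\le t_i^2/16$.

For a marked index, the map $x_i\mapsto x_i+m_i$ has slope $1-b_i$ on $|x_i|<t_i$ and slope $1+b_i$ on $t_i<|x_i|<2t_i$. For $i\in I$, the law of $x_i+m_i$ given $x_i\ne0$ is thus
$$
\mathcal N(0,1)+\frac{t_ib_i}{5(1+b_i)}\Big[\operatorname{Law}\big(U_{(1-b_i)t_i}\big)-\operatorname{Law}\big(U_{2t_i}\big)\Big].
$$
Its density is bounded by one. By Eq. (7),
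$$
\mathbb E\log\big|n_i+U_{(1-b_i)t_i}\big|-\mathbb E\log\big|n_i+U_{2t_i}\big|\le-\log2+\tfrac19<-\tfrac12 .
$$
Combining this with Eqs. (5) and (6), we obtain for every $i$
$$
\mathbb E\left[\log\frac{|x_i+h_i|+\eta}{|x_i|+\eta}\,\middle|\,x_i\ne0\right]\le t_i^2+C\eta\log\frac1\eta-\mathbf 1\{i\in I\}\frac{\sqrt{w_it_i}}{50}.
$$
Given $x_i=0$, the corresponding expectation is at most $t_i^2+\log(1/\eta)$, because $\log(|n_i|+\eta)\le n_i^2$.

We average the two cases and sum over $i$. Since $\sqrt{w_it_i}\le1$ on $I$, replacing the factor $\rho$ in the gain by one costs at most $zN$. Using $\eta\le z$ gives Eq. (10). ∎

## Appendix C: Derivation of Eqs. (15), (17), and (18)

Throughout this appendix, $\varphi(y)=\log(1+|y|/\varepsilon)$.

### 1. Short null vectors

We use Proposition 10.4 of Ref. [19]. For a $(D+m)\times D$ standard Gaussian matrix with $m\ge4$, and for $y\ge1$, the smallest singular value satisfies
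$$
\mathbb P\left(s_{\min}\le\frac{m+1}{ey\sqrt{D+m}}\right)\le y^{-(m+1)}.
$$
Let $n=|Z|$, and delete any $\gamma n/3$ rows of $G_Z$. With high probability, at least $D+\gamma n/2$ rows remain. There are at most $(3e/\gamma)^{\gamma n/3}$ possible deletions. Taking $y=9/\gamma$ shows that, with high probability, all the remaining matrices have $s_{\min}\ge c\gamma^2\sqrt n$.

For a given $u$, delete the rows with the largest values of $|\langle g_j,u\rangle|$. Some remaining value is at least $c\gamma^2t$, and hence so are all the deleted ones. Since $\omega_j\ge\theta^\kappa$, the components in $Z$ contribute at least the first term of Eq. (15).

For $i\in T$, concavity gives $\varphi(x_i)-\varphi(x_i+h_i)\le|h_i|\varphi(x_i)/|x_i|$. Put $b_i=\omega_i\varphi(x_i)/|x_i|$ on $T$ and $b_i=0$ on $Z$. Direct integration gives
$$
\mathbb E\big[\varphi(\xi)/|\xi|\big]\le CL^2,\qquad\mathbb E\big[\varphi(\xi)^2/\xi^2\big]\le C/\varepsilon .
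$$
The $b_i$ are independent and bounded by $1/\varepsilon$. With high probability, therefore, $\|b\|_1\le C\theta NL^2$ and $\|b\|_2^2\le C\theta N/\varepsilon$.

Chevet's inequality [20, Sec. 8.7] states that, for a bounded set $\mathcal S\subset\mathbb R^N$ and a standard Gaussian vector $g$,
$$
\mathbb E\sup_{v\in\mathcal S,\,\|u\|=1}\langle v,Gu\rangle\le C\Big(\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle+\sqrt D\sup_{v\in\mathcal S}\|v\|\Big).
$$
Apply it, given $x$, to $\mathcal S=\prod_i[-b_i,b_i]$. The supremum is $\|b\|_2$-Lipschitz in $G$, so Gaussian concentration gives, with high probability,
$$
\sup_{\|u\|=1}\sum_ib_i|\langle g_i,u\rangle|\le C\big(\|b\|_1+\sqrt D\,\|b\|_2\big).
$$
This yields the second term of Eq. (15). ∎

### 2. Long null vectors

We bound the probability in Eq. (17) by $\mathbb E[e^{-\beta\Delta(u_Q)}\mid\mathcal F_Q]$, with $\beta\le1/4$. Given $\mathcal F_Q$, the pairs $(x_i,h_i)$ with $i\notin Q$ are independent, and $h_i\sim\mathcal N(0,t^2\omega_i^2)$ is independent of $x_i$. The expectation thus factorizes over three groups of indices.

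The indices in $Q$ contribute $\exp(\beta\sum_{i\in Q\cap T}\varphi(x_i))$. For $t\ge\varepsilon$, we have $\varphi(x_i)\le\log(t/\varepsilon)+\log(1+|x_i|/t)$. Jensen's inequality and Eq. (16) give
$$
\sum_{i\in Q\cap T}\varphi(x_i)\le q\log\frac t\varepsilon+q\log\frac{5\mathcal E}q .
$$

Each of the $|Z|-D+q$ indices in $Z\setminus Q$ contributes at most $(3\varepsilon/(\theta^\kappa t))^\beta$, because $(\mathbb E|\xi|^{-\beta})^{1/\beta}\le(\mathbb E|\xi|^{-1/2})^2<3$.

By Eq. (8), the indices in $T\setminus Q$ contribute at most $e^\Sigma$, where
$$
\Sigma=\sum_{i\in T\setminus Q}\big(C\beta^2s_i-c\beta s_i^2\big),\qquad s_i=\min(t\omega_i,1).
$$
Multiplying the three contributions proves Eq. (17). The bound $\Sigma\le C|T|$ is immediate.

We may assume $c\le1/4$. Since $D\le|Z|$, the quantity $\Sigma$ exceeds the same sum over all indices by at most $\beta|Z|/2$. It remains to bound that full sum.

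- For $t<1$, we have $\sum_is_i\le C\theta Nt$ and $\sum_is_i^2\ge\theta Nt^2$. Maximizing over $t$ bounds the full sum by $C\beta^3\theta N$.
- For $t\ge1$, put $n_t=N\min(1,\theta t^{1/\kappa})$. Then $\sum_is_i\le Cn_t$ and $\sum_is_i^2\ge n_t$. The full sum is at most $-c\beta n_t/2$ if $\beta_0$ is small enough.

This proves Eq. (18). ∎
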